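# Certifying superefficiency in continuous time: honest adaptive confidence balls without smoothness bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven density estimator may converge at the parametric rate on a dense class. We ask whether the observations can certify this accuracy. With independent data they cannot: unless the smoothness is bounded in advance, honest confidence balls do not shrink at all. We show that continuous time removes this obstruction. If a mixing process satisfies an $L^2$ version of the Castellana-Leadbetter condition, the error of a projection estimator can be measured to within $T^{-1/2}$, even when there is no local time. For Langevin diffusions on the $d$-dimensional torus, with no bound on any derivative of the density, we find the exact order of the smallest honest radius. It is $T^{-1/2}$ if $d\le3$, $T^{-1/2}(\ln T)^{1/4}$ if $d=4$, and $T^{-d/(4d-8)}$ if $d\ge5$. Honest balls adapting to every Sobolev smoothness therefore exist if and only if $d\le4$.

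MSC: 62G15, 62G07, 62M05

Keywords: Density estimation, superefficiency, adaptive confidence sets, intersection local time, continuous time processes

## 1 Introduction

We consider the estimation of the marginal density $f$ of a stationary process observed on $[0,T]$. Bosq and Blanke (2004) obtained a projection estimator whose error is of order $T^{-1/2}$ on a dense class $\mathcal F_0$, whether or not the process has a local time. This property is pointwise in $f$, so the user does not know when it applies. Our aim is to decide when the accuracy can be read from the path. That is, we look for confidence balls which are *honest* (their level holds uniformly over the model) and whose radius has the order of the actual error.

For $n$ independent observations in dimension $d$ the answer is negative. A ball that is honest over a Sobolev ball of order $r$ has radius of order at least $n^{-2r/(4r+d)}$. It can adapt only to orders $s\le 2r$, and it does not shrink if $r=0$ (cf Li 1989, Cai and Low 2006, Robins and van der Vaart 2006, Bull and Nickl 2013, for this and related models).

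In continuous time, a square-integrable local time gives the rate $T^{-1/2}$ everywhere (Castellana and Leadbetter 1986, Bosq and Davydov 1999), but for diffusions this covers only $d=1$. Rates of estimation for $d\ge2$ are studied by Dalalyan and Reiß (2007), Strauch (2018), Amorino and Gloter (2021) and Divol et al. (2024). Nickl and Ray (2020) prove Bernstein-von Mises theorems in weak norms for $d\le3$, and Brutsche and Rohde (2022) study tests for $d=1$. These works on diffusions assume regular coefficients.

The closest result known to us is due to Deo and Randrianarisoa (2023). For independent data and Wasserstein loss they find that full adaptation is possible exactly when $d\le4$. Their weak loss has the same effect as the small high-frequency noise of a diffusion, which explains the common threshold. Our loss is the $L^2$ norm itself. Moreover, when $d\ge4$ our bounds depend on information that the Gaussian approximation of the empirical measure does not contain: the path behaves as if $d/4$ derivatives of $f$ were known to be bounded.

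Section 2 fixes the framework. Section 3 treats general mixing processes. Section 4 gives the exact rates for Langevin diffusions; Propositions 4.1 and 4.2 are the main results. Section 5 compares the roles of local time and of path intersections. All proofs are collected in Section 6.

## 2 Notation and assumptions

Let $\mu$ be a $\sigma$-finite measure on $(E,\mathcal B)$ and $(e_j,\ j\ge0)$ an orthonormal basis of $L^2(\mu)$, whose norm is $\|.\|$. The process $X=(X_t,\ t\in\mathbb R)$ is measurable and strictly stationary, with marginal density $f=\sum a_je_j\in L^2(\mu)$. The class $\mathcal F_0$ consists of the densities with finitely many nonzero coefficients. We write $\Pi_J$ for the projector on $\mathrm{sp}(e_j,\ j\in J)$, and $\Pi_{(m)}$ when $J=[2^m,2^{m+1}[$.

The mixing coefficient $\beta(u)$ is the total variation distance between the joint law of $(X_t,\ t\le0)$ and $(X_t,\ t\ge u)$ and the product of their laws.

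Put $\tau=T/7$ and consider four separated blocks:
$$\mu_i(\varphi)=\frac1\tau\int_{2i\tau}^{(2i+1)\tau}\varphi(X_t)\,dt,\qquad \hat a_j^{(i)}=\mu_i(e_j),\qquad i=0,1,2,3 .$$
The covariance operator $\Gamma_\tau$ is defined by $\langle\Gamma_\tau\varphi,\varphi\rangle=\tau\operatorname{Var}\mu_0(\varphi)$. For a known constant $\Lambda$, and for every $\tau>0$, we consider the conditions

$H_1$ : $\|\Gamma_\tau\|_{op}\le\Lambda$ (operator norm),

$H_2$ : $\|\Gamma_\tau\|_{HS}\le\Lambda$ (Hilbert-Schmidt norm),

$H_3$ : $\sum_m\big(\|\Pi_{(m)}f\|+\|\Pi_{(m)}\Gamma_\tau\Pi_{(m)}\|_{HS}\big)<\infty$.

Clearly $H_2$ implies $H_1$. If $g_u=f_{(X_0,X_u)}-f\otimes f$ exists, then $\Gamma_\tau$ has kernel $\int_{-\tau}^\tau(1-|u|/\tau)g_u\,du$. Hence $H_2$ follows from
$$2\int_0^\infty\|g_u\|_{L^2(\mu\otimes\mu)}\,du\le\Lambda. \tag{2.1}$$
This is the Castellana-Leadbetter condition with the uniform norm replaced by the $L^2$ norm.

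Condition $H_3$ is qualitative. It only makes a series converge almost surely, and the value of the sum enters no bound. It holds if $\sum j^{\epsilon}(a_j^2+\|\Gamma_\tau e_j\|^2)<\infty$ for some $\epsilon>0$.

A *centre* is any estimator $\tilde f$ that is computed from $(X_t,\ 0\le t\le3\tau)$ and is a finite combination of the $e_j$. The Bosq-Blanke estimator on that interval is one example.

We shall also use the following hold-out centre. Let $k_T\to\infty$ and $f_k=\sum_{j\le k}\hat a_j^{(0)}e_j$. Put $\kappa_0=0$, and let $\kappa_{i+1}$ be the first $k\in\,]\kappa_i,k_T]$ with $\|f_k-f_{\kappa_i}\|^2\ge1/\tau$, as long as there is one. Then
$$\hat f_T=f_{\hat k},\qquad \hat k\in\operatorname*{argmin}_{k\in\{\kappa_0,\kappa_1,\dots\}}\big\{\|f_k\|^2-2\mu_1(f_k)\big\}.$$

Finally, "$A_T=O_P(B_T)$ uniformly over a class" means that for each $\varepsilon>0$ there are $C$ and $T_0$ such that $P(A_T\le CB_T)\ge1-\varepsilon$ for $T\ge T_0$ and every process in the class.

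## 3 Confidence balls for mixing processes

We first check that $\hat f_T$ is essentially as good as the best truncation.

**Proposition 3.1** *Under $H_1$, for each $\varepsilon>0$ there is $C=C(\varepsilon,\Lambda)$ such that, with probability at least $1-\varepsilon-\beta(\tau)$,*
$$\|\hat f_T-f\|^2\le6\min_{k\le k_T}\|f_k-f\|^2+C/T .$$

Following Robins and van der Vaart (2006), we measure the error of a centre on fresh data, with a quadratic statistic of the kind introduced by Bickel and Ritov (1988). For finite $J$ put
$$U_J(\varphi)=\sum_{j\in J}\big(\hat a_j^{(2)}-\langle\varphi,e_j\rangle\big)\big(\hat a_j^{(3)}-\langle\varphi,e_j\rangle\big).$$
With independent data the variance of $U_J$ grows with $J$, and smoothness is needed to bound the omitted terms. Under $H_2$ no term has to be omitted. Define
$$\hat\delta_T=\Big(\limsup_{m\to\infty}U_{[0,2^m[}(\tilde f)\Big)_+^{1/2}.$$

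**Proposition 3.2** *Let $\tilde f$ be a centre, $0<\alpha<1$ and $z_T=2\sqrt{\Lambda/(\alpha\tau)}$.*

*1) If $H_2$ holds, then $P(\|\tilde f-f\|\le\hat\delta_T+z_T)\ge1-\alpha-2\beta(\tau)$.*

*2) If $H_2$ and $H_3$ hold, then*
$$P\big(\,\big|\hat\delta_T-\|\tilde f-f\|\big|\le z_T\big)\ge1-\alpha-2\beta(\tau).$$

**Corollary 3.1** *Consider a class of processes satisfying $H_2$ and $H_3$, on which $\beta(u)\to0$ uniformly. The ball with centre $\hat f_T$ and radius $\hat\delta_T+z_T$ has asymptotic level at least $1-\alpha$, uniformly over the class. Also uniformly,*
$$\hat\delta_T+z_T=O_P\Big(\min_{k\le k_T}\|f_k-f\|+T^{-1/2}\Big).$$
*In particular the radius is $O_P(T^{-1/2})$ if $f\in\mathcal F_0$.*

**Example 3.1** Let $X$ be a Markov process on the $d$-dimensional torus, not necessarily reversible. Suppose that its transition density is $O(u^{-d/2})$ for $u\le1$ and converges to $f$ uniformly and exponentially fast. Then $\|g_u\|=O(u^{-d/4})$ near $0$, so (2.1) holds for $d\le3$.

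**Example 3.2** Let $X$ have $d$ independent standard Gaussian coordinates with a compactly supported correlation $c$, where $1-c(u)\asymp|u|^{2H}$ near $0$. Then $\|g_u\|=O(u^{-Hd/2})$, so (2.1) holds if $Hd<2$. A square-integrable local time requires $Hd<1$ (cf Geman and Horowitz 1980). Thus $H_2$ covers real processes with differentiable paths.

## 4 Exact rates for Langevin diffusions

Now $E=\mathbb R^d/\mathbb Z^d$, $\mu$ is Lebesgue measure and $(e_j)$ is the real trigonometric basis. We have $-\Delta e_j=\omega_j^2e_j$, with $0=\omega_0<\omega_1\le\omega_2\le\dots$ and $\omega_j\asymp j^{1/d}$.

Fix $M>1$, and let $\mathcal F$ be the set of $C^2$ densities with $1/M\le f\le M$. *No bound is imposed on their derivatives.* Under $P_f$, $X$ is the stationary solution of
$$dX_t=b_f(X_t)\,dt+dW_t,\qquad b_f=\frac{\nabla f}{2f}.$$
Fix $Q\ge M$. For $r\ge0$ put
$$\|f\|_r^2=\sum_{j\ge1}\omega_j^{2r}a_j^2,\qquad\mathcal S(r)=\{f\in\mathcal F:\|f\|_r\le Q\}.$$
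The case of main interest is $\mathcal S(0)=\mathcal F$. A confidence set $C_T$ is *honest over $\mathcal S(r)$* if $\inf_{f\in\mathcal S(r)}P_f(f\in C_T)\ge1-\alpha$ for all large $T$. With $\bar r=\max(r,d/4)$, set
$$\rho_T(r)=\begin{cases}T^{-1/2}&\text{if } d\le3,\\ T^{-1/2}(\ln T)^{1/4}&\text{if } d=4,\\ T^{-2\bar r/(4\bar r+d-4)}&\text{if } d\ge5.\end{cases}$$

Let $N_T=T^{1/(d-2)}$ if $d\ge3$, and $N_T=T^{\ln T}$ otherwise. We take $k_T=\max\{j:\omega_j\le N_T\}$ and centres in $V_T=\mathrm{sp}(e_0,\dots,e_{k_T})$. This is a mild restriction, since $k_T/T\to\infty$.

**Proposition 4.1** *Let $d\ge1$, $r\ge0$ and $0<\alpha<1$. For every centre $\tilde f\in V_T$ there is a statistic $\hat R_T$ such that*

*1) the ball with centre $\tilde f$ and radius $\hat R_T$ is honest over $\mathcal S(r)$;*

*2) uniformly over $\mathcal S(r)$,*
$$\hat R_T=O_P\big(\|\tilde f-f\|+\rho_T(r)\big).$$

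The term $\rho_T(r)$ cannot be improved, even at a single density.

**Proposition 4.2** *Let $f_0$ be a $C^\infty$ density with $1/M<f_0<M$ and $\|f_0\|_r<Q$. For each $\varepsilon>0$ there is $c>0$ such that every $C_T$ that is honest over $\mathcal S(r)$ satisfies, for large $T$,*
$$P_{f_0}\big(\operatorname{diam}C_T\ge c\,\rho_T(r)\big)\ge1-2\alpha-\varepsilon .$$

We give two consequences. Let $\psi_T(s)$ be $T^{-1/2}$ if $d=1$, $(\ln T/T)^{1/2}$ if $d=2$, and $T^{-s/(2s+d-2)}$ if $d\ge3$.

**Corollary 4.1** *Let $\alpha<1/2$, $s\ge r$ and $s>0$.*

*1) The minimax rate over $\mathcal S(s)$ is $\psi_T(s)$, and $\hat f_T$ attains it.*

*2) There are sets that are honest over $\mathcal S(r)$ and have diameter $O_P(\psi_T(s))$ uniformly over $\mathcal S(s)$ if and only if*
$$d\le4\qquad\text{or}\qquad s\le\frac{2(d-2)}{d-4}\max\Big(r,\frac d4\Big).$$
*The ball of Proposition 4.1 centred at $\hat f_T$ achieves this for all such $s$ simultaneously.*

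*3) There are sets that are honest over $\mathcal S(r)$ and have diameter $O_P(T^{-1/2})$ at every $f\in\mathcal F_0\cap\mathcal S(r)$ if and only if $d\le3$.*

**Corollary 4.2** *For $f_0$ as in Proposition 4.2, the minimax $L^2$ separation rate for testing $f=f_0$ against alternatives in $\mathcal S(r)$ is $\rho_T(r)$.*

When $d\ge4$ the sum $U_J$ must be truncated, and Proposition 4.1 needs a second statistic. Rapid oscillations of $f$ slow the diffusion down. The mean square of its increments over a time $\eta$ falls below $\eta d$, and the deficit controls the energy of $f$ at *all* frequencies above $\eta^{-1/2}$. So the truncation bias can be bounded from the data.

The underlying time-reversal identity is familiar in homogenization (cf Kipnis and Varadhan 1986, De Masi et al. 1989). To reach the optimal rate one must also remove the deficit caused by the part of $f$ that has already been estimated. The statistic (6.4) does this.

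## 5 Comparison with local time and path intersections

The trace of $\Gamma_\tau$ is finite when $X$ has a square-integrable local time, and then $f$ itself can be estimated at the rate $T^{-1/2}$. Condition $H_2$ is the next level: $f$ may be hard to estimate, but the *error* is estimated at that rate. When $\tilde f=0$ and $E$ is Euclidean, $\hat\delta_T^2$ is formally
$$\frac1{\tau^2}\int_{4\tau}^{5\tau}\!\!\int_{6\tau}^{7\tau}\delta_0(X_s-X_t)\,dt\,ds,$$
an intersection local time (cf Geman, Horowitz and Rosen 1984). Independent Brownian paths can meet if and only if $d\le3$ (Dvoretzky, Erdős and Kakutani 1950), which agrees with Corollary 4.1(3).

We now show that, without intersections, mixing and Brownian local behaviour do not suffice. The positive results for $d\ge4$ thus depend on the Langevin structure.

Fix a nonzero $\phi\in C_c^\infty(]0,1[^d)$ with $\int\phi=0$ and $|\phi|\le1/2$. For $n\ge1$ and signs $\zeta=(\zeta_i,\ i\in\{0,\dots,n-1\}^d)$, put $f_\zeta(x)=1+\sum_i\zeta_i\phi(nx-i)$. Let $X^\zeta$ be the stationary process on the torus with generator
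$$w\mapsto\frac1{f_\zeta}\Big(\frac12\Delta w+\int w\,d\mu-w\Big).$$
It is a time-changed Brownian motion with uniform restarts, and its marginal density is $f_\zeta$. Let $X^{*n}$ be the stationary process obtained when $\zeta$ is redrawn uniformly at each restart. Its marginal density is $1\in\mathcal F_0$. Let $\mathcal X_d$ be the class of all these processes.

**Proposition 5.1** *On $\mathcal X_d$ one has $\beta(u)\le e^{-2u/3}$, and $H_1$ holds with a common $\Lambda$.*

*1) If $d\le3$, then $H_2$ (with a common $\Lambda$) and $H_3$ hold. Hence there are balls, honest over $\mathcal X_d$, with radius $O_P(T^{-1/2})$ uniformly over the $X^{*n}$.*

*2) If $d\ge4$, then for every $T$, any $C_T$ with level $1-\alpha$ over $\mathcal X_d$ satisfies*
$$\liminf_{n\to\infty}P_{X^{*n}}\big(\operatorname{diam}C_T\ge\|\phi\|\big)\ge1-2\alpha .$$

In the second case the error of $\hat f_T$ is $O_P(T^{-1/2})$ uniformly over the $X^{*n}$, by Proposition 3.1. Yet no honest set shrinks uniformly over these processes.

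## 6 Proofs

We write $P^*$ and $E^*$ for the law under which the separated pieces of path in use are independent. Replacing $P$ by $P^*$ changes a probability by at most $\beta(\tau)$ for two pieces, and $2\beta(\tau)$ for three. We put $Z_i(\varphi)=\mu_i(\varphi)-\langle f,\varphi\rangle$.

### 6.1 Proof of Proposition 3.1

Work under $P^*$, conditionally on block 0. Put $\varphi_i=f_{\kappa_i}$, and let $\varphi_*$ be the $\varphi_i$ closest to $f$. The criterion equals $\|\varphi_i-f\|^2-\|f\|^2-2Z_1(\varphi_i)$, so
$$\|\hat f_T-f\|^2\le\|\varphi_*-f\|^2+2Z_1(\hat f_T-\varphi_*). \tag{6.1}$$
The increments $\varphi_{i+1}-\varphi_i$ are orthogonal, with squared norms at least $1/\tau$. Therefore $S_m=\{i:\tau\|\varphi_i-\varphi_*\|^2\le2^m\}$ is an interval with at most $2^m$ indices on each side of the optimal one.

We use the Rademacher-Menshov argument on each side. Every $\varphi_i-\varphi_*$ is a sum of dyadic groups of increments, with at most one group from each of $m+1$ levels. By $H_1$ and orthogonality, the second moments of $Z_1$ over the groups of one level add up to at most $\Lambda2^m/\tau^2$. Thus
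$$E^*\max_{i\in S_m}Z_1(\varphi_i-\varphi_*)^2\le2(m+1)^2\Lambda2^m/\tau^2 .$$
Choose $m_0$ with $512\Lambda\sum_{m\ge m_0}(m+1)^22^{-m}\le\varepsilon$. With probability at least $1-\varepsilon$ we have $\max_{S_m}|Z_1(\varphi_i-\varphi_*)|\le2^m/(16\tau)$ for all $m\ge m_0$. Taking the least $m\ge m_0$ with $i\in S_m$ gives, for every $i$,
$$2|Z_1(\varphi_i-\varphi_*)|\le\frac{2^{m_0}}{8\tau}+\frac14\|\varphi_i-\varphi_*\|^2 .$$
With (6.1) this yields $\|\hat f_T-f\|^2\le3\|\varphi_*-f\|^2+2^{m_0}/\tau$. Each $f_k$ is within $\tau^{-1/2}$ of some $\varphi_i$, so $\|\varphi_*-f\|^2\le2\min_k\|f_k-f\|^2+2/\tau$. □

### 6.2 Proof of Proposition 3.2 and Corollary 3.1

**Lemma 6.1** *If $\theta\ge0$ and $E(\hat\theta-\theta)^2\le\sigma^4+2\sigma^2\theta$, then $P\big(|\hat\theta_+^{1/2}-\theta^{1/2}|>2\sigma/\sqrt\alpha\big)\le\alpha$ for $0<\alpha<1$.*

*Proof.* Let $x=|\hat\theta_+^{1/2}-\theta^{1/2}|$. By Chebyshev's inequality, with probability at least $1-\alpha$,
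$$x\max(x,\sqrt\theta)\le|\hat\theta-\theta|\le\alpha^{-1/2}(\sigma^2+\sigma\sqrt{2\theta}).$$
If $x>2\sigma$, this gives $x\le\alpha^{-1/2}\sigma(\frac12+\sqrt2)\le2\sigma/\sqrt\alpha$. □

Fix $\varphi$ and put $w=\Pi_J(f-\varphi)$. Then
$$U_J(\varphi)=\|w\|^2+Z_2(w)+Z_3(w)+\sum_{j\in J}Z_2(e_j)Z_3(e_j).$$
Under $P^*$ the three random terms are centred and uncorrelated. Hence
$$E^*U_J(\varphi)=\|w\|^2,\qquad\operatorname{Var}^*U_J(\varphi)=\frac{\|\Pi_J\Gamma_\tau\Pi_J\|_{HS}^2}{\tau^2}+\frac{2\langle\Gamma_\tau w,w\rangle}{\tau}. \tag{6.2}$$

Condition on $\tilde f$. Under $H_2$, (6.2) shows that $U_{[0,2^m[}(\tilde f)$ is a Cauchy sequence in $L^2(P^*)$. Its limit $U$ satisfies Lemma 6.1 with $\theta=\|\tilde f-f\|^2$ and $\sigma^2=\Lambda/\tau$. A subsequence converges almost surely, so $\hat\delta_T\ge U_+^{1/2}$. This proves 1).

We have $\Pi_{(m)}\tilde f=0$ for large $m$. So under $H_3$, (6.2) shows that the $L^2(P^*)$ norms of the $U_{[2^m,2^{m+1}[}(\tilde f)$ are summable. The whole sequence then converges almost surely, and $\hat\delta_T=U_+^{1/2}$. This proves 2).

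Since $\alpha$ is arbitrary in 2), the corollary follows from Proposition 3.1. If $a_j=0$ for $j>K$, use $E\|f_K-f\|^2\le(K+1)\Lambda/\tau$. □

### 6.3 Proof of Proposition 4.1

Unless otherwise indicated, constants in this subsection depend only on $d$ and $M$. Increments of $X$ are those of its continuous lift to $\mathbb R^d$, and $E_x$ refers to the process started at $x$. The generator $\mathcal L=(2f)^{-1}\operatorname{div}(f\nabla\,\cdot)$ is self-adjoint in $L^2(f\mu)$, with Dirichlet form $\frac12\int|\nabla w|^2f$. In particular $X$ is reversible.

**Lemma 6.2** *Let $f\in\mathcal F$.*

*a) The spectral gap of $\mathcal L$ is at least $\gamma=2\pi^2/M^2$, and $\beta(u)\le Ce^{-\gamma u}$ for $u\ge1$.*

*b) The $i$-th largest eigenvalue of $\Gamma_\tau$, and of each $\Pi_J\Gamma_\tau\Pi_J$, is at most $Ci^{-2/d}$. If $d\le3$, then $H_2$ and $H_3$ hold.*

*c) $E_x\sup_{s\le t}|X_s-X_0|^4\le Ct^2$ for all $x$ and $t$.*

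*Proof.* a) By the min-max principle, the eigenvalues of $-\mathcal L$ satisfy $\lambda_j\ge\omega_j^2/(2M^2)$. By the Markov property, $\beta(u)$ is the distance between the law of $(X_0,X_u)$ and the product law. The Cauchy-Schwarz inequality bounds it by $\frac12(\sum_{j\ge1}e^{-2\lambda_ju})^{1/2}$.

b) Put $\bar\varphi=\varphi-\langle f,\varphi\rangle$ and $A\varphi=f\bar\varphi$, so that $\|A\|_{op}\le M$. Let $G=\sum_{j\ge1}\omega_j^{-2}e_j\otimes e_j$. The spectral theorem gives
$$\langle\Gamma_\tau\varphi,\varphi\rangle\le2\int f\bar\varphi\,(-\mathcal L)^{-1}\bar\varphi=2\sup_w\Big\{2\int f\bar\varphi w-\frac12\int|\nabla w|^2f\Big\}\le4M\|G^{1/2}A\varphi\|^2. \tag{6.3}$$
By min-max, the $i$-th eigenvalue is at most $4M^3\omega_i^{-2}$. This gives $H_2$ if $d\le3$.

For $\varphi$ in the range of $\Pi_{(m)}$, and with $C_f$ depending on $f$,
$$\|G^{1/2}A\varphi\|=\sup_{\|\nabla w\|\le1}\langle\varphi,f\bar w\rangle\le C_f\,\omega_{2^m}^{-1}\|\varphi\|,$$
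because $\|\nabla(f\bar w)\|\le C_f$. Thus $\|\Pi_{(m)}\Gamma_\tau\Pi_{(m)}\|_{HS}=O(2^{m/2-2m/d})$. Also $\|\Pi_{(m)}f\|=O(2^{-m/d})$. This gives $H_3$ if $d\le3$.

c) The lift of $X$ is a time change, with clock speed at most $M$, of the diffusion $X'$ generated by $\frac12\operatorname{div}(f\nabla\,\cdot)$ on $\mathbb R^d$. By Aronson (1967), the transition density of $X'$ is at most $Ct^{-d/2}\exp(-|x-y|^2/(Ct))$, where $C$ depends only on $d$ and the ellipticity constant $M$. So $E_x|X'_t-X'_s|^4\le C|t-s|^2$. Kolmogorov's continuity criterion, in its moment form, gives the claim. □

Put $\rho=\rho_T(r)$. Two cases are now immediate.

If $d\le3$, apply Proposition 3.2 with $\alpha/2$ in place of $\alpha$.

If $d\ge5$ and $r\ge d/4$, take $J=\{j:\omega_j\le N\}$ with $N=T^{2/(4r+d-4)}$. Then $\|f-\Pi_Jf\|\le Q\rho$. Lemma 6.2(b) gives $\|\Pi_J\Gamma_\tau\Pi_J\|_{HS}^2\le CN^{d-4}=CT^2\rho^4$. By (6.2) and Lemma 6.1, the radius
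$$\hat R_T=U_J(\tilde f)_+^{1/2}+\|\tilde f-\Pi_J\tilde f\|+(Q+C\alpha^{-1/2})\rho$$
has both properties, since $\|\tilde f-\Pi_J\tilde f\|\le\|\tilde f-f\|+Q\rho$.

In the remaining cases $d\ge4$ and $\rho_T(r)=\rho_T(0)$, so we may take $r=0$. Put $N=N_T$, $J=\{0,\dots,k_T\}$ and $\Pi=\Pi_J$. We work under $P^*$, conditionally on $\tilde f$.

*A regular pilot.* Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ with compact support, equal to 1 on the unit ball. Let $K$ be the Fourier multiplier $\chi(2\pi k/N)$, $k\in\mathbb Z^d$. Then $K\tilde f=\tilde f$ and $0\le K\le I$. Since $K$ is a convolution at scale $1/N$, we have $\|\nabla K\varphi\|_\infty\le CN\|\varphi\|_\infty$.

Let $[\varphi]$ denote $\varphi$ truncated to $[1/M,M]$, and put $h=[K[\tilde f]]$. Then
$$1/M\le h\le M,\qquad|\nabla h|\le CN,$$
$$\|h-f\|\le\|K([\tilde f]-f)\|+\|(I-K)(f-\tilde f)\|\le2\|\tilde f-f\| .$$
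Put $b_h=\nabla h/(2h)$, with $\nabla h=0$ where $h\in\{1/M,M\}$.

*The increment statistic.* Let $n=\lceil\tau N^2\rceil$ and $\eta=\tau/n$, so that $\eta\asymp N^{-2}$. Put $B_s=\int_0^sb_h(X_u)\,du$, $Y_s=X_s-X_0-B_s$ and
$$\xi=\eta d-|Y_\eta|^2-4\int_0^\eta b_h(X_s)\cdot(Y_\eta-Y_s)\,ds. \tag{6.4}$$
Let $\xi_1,\dots,\xi_n$ be this functional computed on the $n$ consecutive subintervals of $[4\tau,5\tau]$ of length $\eta$. Define
$$\hat D=\frac1\tau\sum_{i=1}^n\xi_i,\qquad v=b_f-b_h,\qquad S_s=\int_0^sv(X_u)\,du,\qquad D=\frac{E|S_\eta|^2}{\eta}.$$

**Lemma 6.3** *$E\hat D=D$ and $\operatorname{Var}\hat D\le C(\eta+D)/\tau$.*

*Proof.* We have $Y=W+S$. Under time reversal on $[0,\eta]$, the increment $X_\eta-X_0$ changes sign while $B_\eta$ and $S_\eta$ are unchanged. It is therefore orthogonal to both, and
$$\eta d=E|W_\eta|^2=E|X_\eta-X_0|^2+E|B_\eta+S_\eta|^2,$$
$$E|Y_\eta|^2=E|X_\eta-X_0|^2+E|B_\eta|^2 .$$
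By the martingale property of $W$, and then by reversibility,
$$E\int_0^\eta b_h(X_s)\cdot(Y_\eta-Y_s)\,ds=E\iint_{0<s<u<\eta}b_h(X_s)\cdot v(X_u)\,ds\,du=\frac12E\,B_\eta\cdot S_\eta .$$
Together these give $E\xi=E|S_\eta|^2$, so $E\hat D=D$.

Lemma 6.2(c) and $|b_h|\le C\eta^{-1/2}$ give $E_x\sup_{s\le\eta}|Y_s|^4\le C\eta^2$. Hence $E\xi^2\le C\eta^2$. Next let $m(x)=E_x\xi$. Since $\eta d=E_x|W_\eta|^2$,
$$m(x)=-E_x\,S_\eta\cdot(W_\eta+Y_\eta)-4E_x\int_0^\eta b_h(X_s)\cdot(S_\eta-S_s)\,ds .$$
Reversibility gives $E\,v(X_0)\cdot v(X_u)\ge0$, so $E|S_s|^2$ is nondecreasing in $s$. The Cauchy-Schwarz inequality then yields
$$\int m^2f\le C\eta\,E|S_\eta|^2=C\eta^2D .$$

Expanding (6.4) gives
$$\xi=\eta d-|X_\eta-X_0|^2+|B_\eta|^2-2\int_0^\eta b_h(X_s)\cdot(X_0+X_\eta-2X_s)\,ds .$$
This expression is invariant under time reversal, so $E(\xi\mid X_\eta)=m(X_\eta)$. By the Markov property and the spectral gap, for $l\ge0$,
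$$\operatorname{Cov}(\xi_i,\xi_{i+l+1})=\operatorname{Cov}\big(m(X_0),m(X_{l\eta})\big)\le Ce^{-\gamma l\eta}\eta^2D .$$
Summing, $\operatorname{Var}\sum\xi_i\le Cn\eta^2+Cn\eta D=C\tau(\eta+D)$. □

**Lemma 6.4** *The quantity $\theta=\|\Pi(f-h)\|^2+D$ satisfies $C^{-1}\|f-h\|^2\le\theta\le C\|f-h\|^2$.*

*Proof.* Let $\nu$ be the sum of the spectral measures, for $-\mathcal L$, of the coordinates of $v$. Then $D=\int\eta\,\Phi(\lambda\eta)\,d\nu(\lambda)$, where $\Phi(y)=2(y-1+e^{-y})/y^2$ and $\Phi(0)=1$. From $0\le1-(1+y)e^{-y}\le y^2/2$ we get $1\le(1+y)\Phi(y)\le2$. So $D$ is within a factor 2 of
$$\int\frac{d\nu(\lambda)}{\eta^{-1}+\lambda}=\sup_w\frac{\big(\int fv\cdot w\big)^2}{\int(\eta^{-1}|w|^2+\frac12|\nabla w|^2)f},$$
where $w$ runs over the nonzero $H^1$ vector fields. With $|||w|||=N\|w\|+\|\nabla w\|$, it follows that
$$\sqrt D\asymp\sup\Big\{\int fv\cdot w\ :\ |||w|||\le1\Big\}. \tag{6.5}$$

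Put $q=(f-h)/h$. We have the two identities
$$2fv=\nabla(f-h)-(f-h)\frac{\nabla h}h=h\nabla q .$$
The first one, an integration by parts and $|\nabla h|\le CN$ give $\sqrt D\le C\|f-h\|$. This proves the upper bound.

For the lower bound, put $q'=q-\Pi q$ and $w=h^{-1}\nabla(-\Delta)^{-1}q'$. Only frequencies $\omega_j>N$ occur in $q'$, so $|||w|||\le C\|q'\|$. The second identity gives $\int2fv\cdot w=\|q'\|^2$. Hence $\|q'\|\le C\sqrt D$ by (6.5). Finally
$$\frac{\|f-h\|^2}M\le\langle f-h,q\rangle=\langle\Pi(f-h),q\rangle+\langle f-h,q'\rangle\le\|f-h\|\big(M\|\Pi(f-h)\|+C\sqrt D\big).\qquad\square$$

We can now conclude. Put $\hat\theta=U_J(h)+\hat D$. By Lemma 6.2(b), $\|\Pi\Gamma_\tau\Pi\|_{HS}^2$ is at most $C\ln N$ if $d=4$, and at most $CN^{d-4}$ if $d\ge5$. In both cases it is at most $CT^2\rho^4$. Also $\eta/\tau\le CT^{-d/(d-2)}\le C\rho^4$ and $1/T\le\rho^2$. So (6.2) and Lemma 6.3 give
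$$E^*(\hat\theta-\theta)^2\le C(\rho^4+\rho^2\theta).$$
For a large enough $C$, put
$$\hat R_T=\|\tilde f-h\|+C\big(\hat\theta_+^{1/2}+\alpha^{-1/2}\rho\big).$$
By Lemmas 6.1 and 6.4, $\hat R_T\ge\|\tilde f-f\|$ with $P^*$-probability at least $1-\alpha/2$. The same lemmas and $\|\tilde f-h\|\le3\|\tilde f-f\|$ give $\hat R_T=O_P(\|\tilde f-f\|+\rho)$. Lemma 6.2(a) transfers both statements to $P_f$. □

### 6.4 Proof of Proposition 4.2

We use the mixture method (cf Ingster and Suslina 2003), with the exact likelihood of the diffusion. Constants may now depend on $f_0$, $r$ and $Q$, but not on $T$ or on the small parameter $c$.

For smooth $u$ put $Z(u)=\int f_0e^{2u}$ and $f^u=f_0e^{2u}/Z(u)$. Let $L_u$ be the likelihood ratio of $P_{f^u}$ to $P_{f_0}$ on $[0,T]$. Write $\|F\|_{-1}=\|G^{1/2}F\|$, with $G$ as in (6.3).

**Lemma 6.5** *Suppose that $u$ and $u'$ have $C^1$ norms at most $\kappa$, with $\kappa$ small enough. Put $F=f_0e^{2u+2u'}\nabla u\cdot\nabla u'$. Then*
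$$E_{f_0}L_uL_{u'}\le\exp\Big(8\kappa+CT\Big|\int F\Big|+CT\|F\|_{-1}^2\Big).$$

*Proof.* By Girsanov's formula,
$$L_u=\frac{e^{2u(X_0)}}{Z(u)}\exp\Big(\int_0^T\nabla u(X_t)\cdot dW_t-\frac12\int_0^T|\nabla u(X_t)|^2dt\Big).$$
Hence
$$L_uL_{u'}=\frac{Z(u+u')}{Z(u)Z(u')}\,L_{u+u'}\exp\int_0^T(\nabla u\cdot\nabla u')(X_t)\,dt .$$
Put $p=f_0e^{2u+2u'}$, which lies in $[1/(2M),2M]$. The Feynman-Kac formula under $P_{f^{u+u'}}$ gives $E_{f_0}L_uL_{u'}\le e^{8\kappa+T\lambda}$, where
$$\lambda=\sup\Big\{\int Fw^2-\frac12\int|\nabla w|^2p\ :\ \int w^2p=1\Big\}.$$
Write $w=a+w_1$ with $\int w_1=0$. Then $a^2\le2M$ and $\|w_1\|\le\|\nabla w\|$. For small $\kappa$ we have $\|F\|_\infty\le1/(8M)$. The expression to be maximized is therefore at most
$$2M\Big|\int F\Big|+2|a|\,\|F\|_{-1}\|\nabla w\|-\frac{\|\nabla w\|^2}{8M}\le2M\Big|\int F\Big|+16M^2\|F\|_{-1}^2.\qquad\square$$

We also use an inequality of Pinelis (1994). Let $\Sigma$ be a sum of independent centred Hilbert-valued variables with norms bounded by $b_i$, and let $\sum b_i^2\le V$. Then $P(\|\Sigma\|\ge x)\le2e^{-x^2/(2V)}$. Integration and Jensen's inequality give
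$$E\,e^{t\|\Sigma\|^2}\le3^{4tV},\qquad0\le t\le1/(4V). \tag{6.6}$$

In each dimension we construct a random $u$, taking finitely many values, with $\int u=0$ and $\|u\|\asymp c\rho_T(r)$. For small $c$ and large $T$ it will satisfy $f^u\in\mathcal S(r)$ and, with $u'$ an independent copy,
$$E_{u,u'}E_{f_0}L_uL_{u'}\le\exp(Cc^2+o(1)). \tag{6.7}$$

This suffices. The left side of (6.7) is one plus the $\chi^2$ divergence of the mixture of the $P_{f^u}$ from $P_{f_0}$. So their total variation distance is at most $\varepsilon$ for small $c$ and large $T$. Under the mixture, $C_T$ contains one of the $f^u$ with probability at least $1-\alpha$. Under $P_{f_0}$ it therefore contains both $f_0$ and one of the $f^u$ with probability at least $1-2\alpha-\varepsilon$. Finally
$$\|f^u-f_0\|\ge M^{-1}\|\ln f^u-\ln f_0\|\ge2\|u\|/M. \tag{6.8}$$
Below, $\zeta$ and $\zeta'$ are independent families of independent uniform signs.

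*Case $d\le3$.* Take $u=cT^{-1/2}e_1$. Then $\|F\|_\infty\le Cc^2/T$, and Lemma 6.5 gives (6.7).

*Case $d=4$.* Put $m=\lceil r\rceil+1$, $N=T^{1/(10m+20)}$, $J=\{j\ge1:\omega_j\le N\}$ and $\ell=\sum_J\omega_j^{-4}\asymp\ln T$. Take
$$u=\delta\sum_{j\in J}\zeta_j\omega_j^{-2}e_j,\qquad\delta^2=\frac{c^2}{T\sqrt\ell}.$$
Then $\|u\|^2=c^2\sqrt\ell/T$ and $\|u\|_{C^m}\le C\delta N^{m+2}=O(T^{-2/5})$. Hence $f^u\in\mathcal S(r)$ for large $T$, $T\|F\|_{-1}^2=o(1)$, and
$$T\int F=T\int f_0\nabla u\cdot\nabla u'+o(1)=\zeta^\top\mathbf A\zeta'+o(1).$$
The symmetric matrix $\mathbf A$ satisfies $0\le\mathbf A\le MT\delta^2\operatorname{diag}(\omega_j^{-2})$. So $\|\mathbf A\|_{HS}^2\le M^2c^4$. With the convention $0/0=0$,
$$|\zeta^\top\mathbf A\zeta'|\le c^2\,\frac{(\zeta^\top\mathbf A\zeta')^2}{|\mathbf A\zeta'|^2}+\frac{|\mathbf A\zeta'|^2}{c^2}.$$
Apply (6.6) to the first term, conditionally on $\zeta'$, with $V=1$. Apply it to the second with $V=M^2c^4$. The Cauchy-Schwarz inequality then gives (6.7).

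*Case $d\ge5$.* Put $N=\lceil T^{2/(4\bar r+d-4)}\rceil$ and $\delta=cN^{-\bar r}$. With $\phi$ as in Section 5, take
$$u(x)=\delta\sum_{i\in\{0,\dots,N-1\}^d}\zeta_i\phi(Nx-i). \tag{6.9}$$
Then $\|u\|\asymp c\rho_T(r)$. Since $\bar r>1$, we have $\|u\|_{C^1}\le C\delta N\to0$. For every integer $m\ge0$, $\|f^u-f_0\|_{C^m}\le C_m\delta N^m$. By interpolation $\|f^u-f_0\|_r\le C\delta N^r\le Cc$, so $f^u\in\mathcal S(r)$.

Our choices give
$$T^2\delta^4N^{4-d}\le c^4,\qquad T\delta^4N^2\le c^4N^{d/2-2\bar r}\le c^4. \tag{6.10}$$
The last inequality is the source of the threshold $d/4$.

On the cube of side $1/N$ indexed by $i$, with $\phi$ and $\nabla\phi$ evaluated at $Nx-i$,
$$F=\zeta_i\zeta_i'\,\delta^2N^2|\nabla\phi|^2f_0\,e^{2\delta(\zeta_i+\zeta_i')\phi},\qquad EF=\delta^2N^2|\nabla\phi|^2f_0\sinh^2(2\delta\phi).$$
So $|EF|\le C\delta^4N^2$, and (6.10) gives $T|\int EF|+T\|EF\|_{-1}^2\le Cc^4$.

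Write $F-EF=\sum F_i$, where $F_i$ is the restriction to cube $i$. The $F_i$ are independent, centred and bounded by $C\delta^2N^2$. Using the Sobolev inequality for the second bound,
$$\Big|\int F_i\Big|\le C\delta^2N^{2-d},\qquad\|F_i\|_{-1}\le C\|F_i\|_{L^{2d/(d+2)}}\le C\delta^2N^{1-d/2}.$$
By (6.10), inequality (6.6) applies with $V=Cc^4$ to the real sum $\Sigma_1=T\sum\int F_i$. It also applies, with the same $V$, to $\Sigma_2=\sqrt T\,G^{1/2}\sum F_i$ in $L^2(\mu)$.

The exponent in Lemma 6.5 is at most $o(1)+C(c^4+|\Sigma_1|+\|\Sigma_2\|^2)$, and $|\Sigma_1|\le c^2+\Sigma_1^2/c^2$. The Cauchy-Schwarz inequality gives (6.7). □

### 6.5 Proof of Corollary 4.1

By Lemma 6.2(b),
$$E\|f_k-f\|^2\le\frac CT\sum_{i=1}^{k+1}i^{-2/d}+\sum_{j>k}a_j^2 .$$
On $\mathcal S(s)$ the last sum is $O(k^{-2s/d})$. Take $k\asymp T^{d/(2s+d-2)}$ if $d\ge3$, and $k\asymp T^{d/(2s)}$ otherwise. Proposition 3.1 gives $\|\hat f_T-f\|=O_P(\psi_T(s))$ uniformly. With $k$ fixed, it gives $O_P(T^{-1/2})$ on $\mathcal F_0$.

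For the lower bound in 1), take $f_0=1$. If $d\ge3$, use (6.9) with $N=\lceil T^{1/(2s+d-2)}\rceil$ and $\delta=cN^{-s}$. If $d\le2$, use $u=cT^{-1/2}\sum_J\zeta_j\omega_j^{-1}e_j$, with $J$ defined as in the case $d=4$ above and $s$ in place of $r$.

As before, these densities lie in $\mathcal S(s)$ and $\|u\|\asymp c\psi_T(s)$. As in (6.8), $\|f^u-f^{u'}\|\ge2\|u-u'\|/M$. When a single sign is changed, the Kullback divergence is
$$\int f^u\ln\frac{f^u}{f^{u'}}+\frac T2\int|\nabla(u-u')|^2f^u\le Cc^2+o(1).$$
Assouad's lemma gives the lower bound.

For 2), note that $\rho_T(r)=O(\psi_T(s))$ if and only if $d\le4$ or $s(d-4)\le2\bar r(d-2)$. For 3), note that $\rho_T(r)=O(T^{-1/2})$ if and only if $d\le3$. In both cases apply Proposition 4.1 with $\tilde f=\hat f_T$, and Proposition 4.2 with $f_0=1$. □

### 6.6 Proof of Corollary 4.2

The lower bound follows from (6.7) and (6.8). For the upper bound, take as centre the projection of $f_0$ on $V_T$, which is within $o(\rho_T(r))$ of $f_0$. Reject when $\hat R_T>C'\rho_T(r)$.

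By Proposition 4.1(2), the level is at most $\alpha$ if $C'$ is large. By Proposition 4.1(1), the power is at least $1-\alpha$ when $\|f-f_0\|\ge2C'\rho_T(r)$ and $T$ is large. □

### 6.7 Proof of Proposition 5.1

For $X^{*n}$, the pair (position, $\zeta$) is Markov. It is redrawn from a fixed law at a rate $1/f_\zeta\ge2/3$. Coupling two copies at such a restart gives $\beta(u)\le e^{-2u/3}$.

The pair is reversible with respect to $f_\zeta(x)\,dx\,d\zeta$, where $d\zeta$ is uniform. Its Dirichlet form is $\frac12E_\zeta\|\nabla_xw\|^2+\operatorname{Var}_{dx\,d\zeta}(w)$. The variational argument of (6.3) gives
$$\Gamma_\tau\le2E_\zeta\big[A_\zeta^*(1-\Delta/2)^{-1}A_\zeta\big],\qquad A_\zeta\varphi=f_\zeta(\varphi-\langle f,\varphi\rangle).$$
The same statements hold for $X^\zeta$, without the average over $\zeta$.

The operators $A_\zeta$ are uniformly bounded, which gives $H_1$. If $d\le3$, then $(1-\Delta/2)^{-1}$ is Hilbert-Schmidt, which gives $H_2$. Since each $f_\zeta$ is smooth, $H_3$ follows as in Lemma 6.2(b). Propositions 3.1 and 3.2 then give 1).

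Now let $d\ge4$. Let $Y$ be Brownian motion on the torus, started uniformly and restarted uniformly at rate 1. Put $w_s=f_\zeta(Y_s)$, where the uniform signs $\zeta$ are either (A) drawn once, or (B) redrawn at each restart.

Reweight the probability by $w_0$, and put $X_t=Y_{\vartheta(t)}$, where $\int_0^{\vartheta(t)}w_s\,ds=t$. In case (A) we obtain the uniform mixture of the laws of the $X^\zeta$, because $\int f_\zeta=1$. In case (B) we obtain $X^{*n}$. Since $w\ge1/2$, the observation is in both cases the same function of $(Y_s,w_s)_{s\le2T}$.

The restarts cut $(Y_s,\ s\le2T)$ into finitely many pieces. Let $\Omega_n$ be the event that no cube of side $1/n$ in the partition meets two different pieces. On $\Omega_n$, the conditional law of $(w_s)_{s\le 2T}$ given $Y$ is the same in (A) and (B). The two laws of the observation are therefore within total variation distance $\frac32P(\Omega_n^c)$.

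Independent Brownian paths in $\mathbb R^d$, $d\ge4$, started at distinct points, almost surely do not meet (Dvoretzky, Erdős and Kakutani 1950). Apply this to the lifts of the pieces and their integer translates. The closures of the pieces are almost surely disjoint compact sets, so $P(\Omega_n^c)\to0$.

Since $\|f_\zeta-1\|=\|\phi\|$, the argument following (6.7) gives 2). □

## References

Amorino, C. and Gloter, A. (2021). Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes, arXiv:2110.02774.

Aronson, D.G. (1967). Bounds for the fundamental solution of a parabolic equation, *Bull. Amer. Math. Soc.*, 73, 890-896.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā Ser. A*, 50, 381-393.

Bosq, D. and Blanke, D. (2004). Local superefficiency of data-driven projection density estimators in continuous time, *SORT*, 28, 37-54.

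Bosq, D. and Davydov, Yu. (1999). Local time and density estimation in continuous time, *Math. Methods Statist.*, 8, 22-45.

Brutsche, J. and Rohde, A. (2022). Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions, arXiv:2203.13776.

Bull, A.D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$, *Probab. Theory Related Fields*, 156, 889-919.

Cai, T.T. and Low, M.G. (2006). Adaptive confidence balls, *Ann. Statist.*, 34, 202-228.

Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes, *Stochastic Process. Appl.*, 21, 179-193.

Dalalyan, A. and Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case, *Probab. Theory Related Fields*, 137, 25-47.

De Masi, A., Ferrari, P.A., Goldstein, S. and Wick, W.D. (1989). An invariance principle for reversible Markov processes. Applications to random motions in random environments, *J. Statist. Phys.*, 55, 787-855.

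Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances, *Bernoulli*, 29, 2119-2141.

Divol, V., Guérin, H., Nguyen, D.-T. and Tran, V.C. (2024). Measure estimation on a manifold explored by a diffusion process, arXiv:2410.11777.

Dvoretzky, A., Erdős, P. and Kakutani, S. (1950). Double points of paths of Brownian motion in $n$-space, *Acta Sci. Math. Szeged*, 12, 75-81.

Geman, D. and Horowitz, J. (1980). Occupation densities, *Ann. Probab.*, 8, 1-67.

Geman, D., Horowitz, J. and Rosen, J. (1984). A local time analysis of intersections of Brownian paths in the plane, *Ann. Probab.*, 12, 86-107.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Lecture Notes in Statistics, 169, Springer-Verlag.

Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, *Comm. Math. Phys.*, 104, 1-19.

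Li, K.-C. (1989). Honest confidence regions for nonparametric regression, *Ann. Statist.*, 17, 1001-1008.

Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions, *Ann. Statist.*, 48, 1383-1408.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, 22, 1679-1706.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets, *Ann. Statist.*, 34, 229-253.

Strauch, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes, *Ann. Statist.*, 46, 3451-3480.
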